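# Minimax rates for regularized least-square regression with Fredholm kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fredholm regression uses $l$ labeled and $u$ unlabeled points to discretize an integral operator. Tao, Yuan and Song bounded its excess risk in terms of two capacity exponents $s,p$ and an approximation exponent $\beta$. Under the same assumptions, with $s,p\in(0,2)$, we prove that the minimax rate for every $u\ge0$ is
$$
l^{-\frac{2\beta}{2\beta+q}}+\big(l^{2-p}(l+u)^p\big)^{-\frac{\beta}{2\beta+(1-\beta)p}},\qquad \frac1q=\frac1s+\frac1p .
$$
Confidence $1-\delta$ costs an additive term of exact order $\log(1/\delta)/l$. The rate is attained by adding an $\ell^1$-penalized correction with free centers to the Fredholm predictor. When unlabeled data are scarce, the uncorrected algorithm cannot attain it with any regularization parameter.

## 1. Introduction

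Fredholm learning was proposed for density ratio estimation in [1] and for semi-supervised learning in [2]. Its predictor is the image of a function in the space of an "inner" kernel under the empirical integral operator of an "outer" kernel. The work closest to ours is that of Tao, Yuan and Song [3]. Their generalization bound for least-square regression gives the rate $l^{-\theta_0}$ with
$$
\theta_0=\min\Big\{\frac{2\beta}{2+p},\ \frac{2\beta}{2\beta+s\beta+s}\Big\}.\tag{1}
$$
This rate does not depend on the number of unlabeled points, and no lower bound accompanies it.

Later work treats Fredholm classifiers [4] and spectral transforms of a single kernel estimated from unlabeled data [5]. Optimal rates for a fixed, known kernel are classical [6, 7]. Rates with two terms also occur in inverse problems with a noisy operator [8, 9]. To our knowledge, none of these works determines the best accuracy possible under the assumptions of [3].

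We determine that accuracy, up to constants, for all values of $u$. The main step shows that the discretization error of the integral operator is uniformly close to a combination of outer kernel functions with small $\ell^1$ norm. The labels can be used to learn this combination, which gives a corrected algorithm. A matching lower bound shows that the remaining cost of not knowing the input distribution is unavoidable.

Section 2 defines the algorithm and Section 3 states the results. Section 4 contains the proofs, Section 5 compares the rates on an example, and Section 6 concludes.

## 2. Regression with corrected Fredholm kernel

Let $\mathcal X$ be a compact subset of a Euclidean space and $\rho$ a distribution on $\mathcal X\times[-M,M]$, with marginal $\rho_{\mathcal X}$ and regression function $f_\rho$. We observe $\mathbf z=\{(x_i,y_i)\}_{i=1}^l$ from $\rho$ and $x_{l+1},\dots,x_{l+u}$ from $\rho_{\mathcal X}$, all independent. Put $n=l+u$, $\mathbf x=\{x_i\}_{i=1}^n$ and
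$$
\mathcal E(h)=\int(y-h(x))^2d\rho,\qquad \mathcal E_{\mathbf z}(h)=\frac1l\sum_{i=1}^l(y_i-h(x_i))^2 .
$$
The excess risk $\mathcal E(h)-\mathcal E(f_\rho)$ equals $\|h-f_\rho\|_2^2$, the norm being that of $L^2_{\rho_{\mathcal X}}$. Let $\pi$ denote truncation to $[-M,M]$.

The inner kernel $K$ is a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$ and $\kappa=\sup_x\sqrt{K(x,x)}>0$. The outer kernel $w$ is a continuous function on $\mathcal X^2$ with $\omega=\sup|w|$. For a signed measure $\nu$ on $\mathcal X$, with total variation norm $\|\nu\|$, define
$$
W\nu=\int w(\cdot,v)\,d\nu(v),\qquad L_wf=W(f\rho_{\mathcal X}),\qquad L_{w,\mathbf x}f=\frac1n\sum_{i=1}^nw(\cdot,x_i)f(x_i).
$$

Given $\lambda>0$ and $\gamma\ge0$, set
$$
h_{f,\nu}=L_{w,\mathbf x}f+\gamma W\nu,\qquad \Omega(f,\nu)=\|f\|_K^2+\|\nu\|^2 .
$$
Let $P$ be either the identity or $\pi$. The *corrected Fredholm estimator* is $h_{\mathbf z}=\pi(h_{f_{\mathbf z},\nu_{\mathbf z}})$, where
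$$
(f_{\mathbf z},\nu_{\mathbf z})\in\arg\min_{f\in\mathcal H_K,\ \nu}\big\{\mathcal E_{\mathbf z}(P(h_{f,\nu}))+\lambda\Omega(f,\nu)\big\}.\tag{2}
$$
Minimizers exist here and below because balls in $\mathcal H_K$ are weakly compact and balls of measures are weak\* compact. Any measurable choice may be used.

**Remark 1.** For $P=\mathrm{id}$ the problem is convex. If also $\gamma=0$, it is the algorithm LFK of [2, 3]. For $P=\pi$ the problem is not convex, and we use this version to obtain the optimal dependence on the confidence level.

**Remark 2.** By Carathéodory's theorem, $\nu_{\mathbf z}$ can be chosen with at most $l+1$ atoms. The correction is then a finite sum $\gamma\sum_j\alpha_jw(\cdot,v_j)$, penalized through $\sum_j|\alpha_j|$. Such penalties are known with centers at the sample [10] and with free centers [11]. Theorem 4 shows that free centers are needed here.

## 3. Generalization bound

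Let $B_R=\{f\in\mathcal H_K:\|f\|_K\le R\}$ and $\tilde B_R=\{W\nu:\|\nu\|\le R\}$. Write $\mathcal N_\infty$ for covering numbers in the uniform norm.

**Assumption 1** (Capacity condition). For some $s>0$, $0<p<2$ and all $\varepsilon>0$,
$$
\log\mathcal N_\infty(B_1,\varepsilon)\le c_s\varepsilon^{-s},\qquad \log\mathcal N_\infty(\tilde B_1,\varepsilon)\le c_p\varepsilon^{-p}.
$$

In [3], $\tilde B_1$ is defined by measures with $n$ atoms, and $c_p$ is fixed as $n$ grows. Our set is the uniform closure of the union of those sets, so the conditions agree up to the value of $c_p$. The proof in [3] needs $s,p<2$ in order to apply its concentration lemma.

Let $f_\lambda$ attain the minimum in
$$
D(\lambda)=\min_{f\in\mathcal H_K}\big\{\|L_wf-f_\rho\|_2^2+\lambda\|f\|_K^2\big\}.
$$

**Assumption 2** (Approximation condition). For some $\beta\in(0,1]$ and all $\lambda>0$, $D(\lambda)\le c_\beta\lambda^\beta$.

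Throughout, $q=sp/(s+p)$. The letters $c,c_0,c_1$ denote positive constants depending only on $M,\kappa,\omega$ and the constants in the two assumptions. The value of $c$ may change between occurrences.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For $0<\lambda\le1$ and $\gamma\ge0$, put $m=(1+\gamma/\sqrt\lambda)^p$ and*
$$
\Psi(t)=\lambda^\beta+\frac{\lambda^{\beta-1}(m+t)}{n\,m^{2/p}}+\frac{\lambda^{-q/2}+m+(n\lambda)^{-\frac p{2-p}}+t}{l}.
$$
*Let $0<\delta<1$ and $t=\log(10/\delta)$.*

1. *If $P=\pi$, then $\mathcal E(h_{\mathbf z})-\mathcal E(f_\rho)\le c\Psi(t)$ with confidence $1-\delta$.*
2. *If $P=\mathrm{id}$, the same holds with $c\lambda^{\beta-1}t/l$ added to the bound.*
3. *In both cases, $\mathbb E\,\mathcal E(h_{\mathbf z})-\mathcal E(f_\rho)\le c\Psi(1)$.*

To choose the parameters, define $\mathcal R=\max\{\mathcal R_1,\mathcal R_2\}$, where
$$
\mathcal R_1=l^{-\frac{2\beta}{2\beta+q}},\qquad \mathcal R_2=(l^{2-p}n^p)^{-\frac{\beta}{2\beta+(1-\beta)p}} .
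$$
Note that $1/l\le\mathcal R\le1$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Take $\lambda=\mathcal R^{1/\beta}$ and $\gamma=\sqrt\lambda\,((l\mathcal R)^{1/p}-1)$. For all $l\ge1$, $u\ge0$ and either choice of $P$,*
$$
\mathbb E\,\mathcal E(h_{\mathbf z})-\mathcal E(f_\rho)\le c\,\mathcal R .
$$
*For $P=\pi$ and every $0<\delta<1$, with confidence $1-\delta$,*
$$
\mathcal E(h_{\mathbf z})-\mathcal E(f_\rho)\le c\Big(\mathcal R+\frac{\log(1/\delta)}l\Big).\tag{3}
$$
*Bound (3) is also attained without knowing $\beta$ or $s$, by selecting $(\lambda,\gamma)$ on held-out data.*

At $u=0$ the rate is $l^{-\theta}$ with
$$
\theta=\frac{2\beta}{2\beta+\max\{q,(1-\beta)p\}} .
$$
Since $q<s$ and $2\beta+(1-\beta)p<2+p$, we have $\theta>\theta_0$ for all admissible parameters. As $p\to0$, $\theta$ tends to $1$ for every $s$ and $\beta$, whereas $\theta_0<\beta$.

Theorem 1 also improves (1) for LFK itself. Taking $\gamma=0$ and $\lambda=l^{-\min\{1,2/(2\beta+q)\}}$ in part 2 gives the exponent $\min\{\beta,2\beta/(2\beta+q)\}>\theta_0$, with one factor $\log(10/\delta)$ in place of the squared logarithm in [3].

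Theorem 2 cannot be improved. On $\mathcal X=[0,1]$ consider
$$
K(x,v)=1+2\sum_{k\ge1}k^{-2/s}\cos2\pi k(x-v),\qquad w(x,v)=2\sum_{k\ge1}\sigma_kk^{-1/p}\cos2\pi k(x-v).\tag{4}
$$
For $p<1$ take $\sigma_k=1$, so that both are periodic Sobolev kernels. For $1\le p<2$ take the Rudin–Shapiro signs $\sigma_k=\pm1$.

**Theorem 3.** *Let $s,p\in(0,2)$, $\beta\in(0,1]$ and $M,c_\beta>0$. The kernels (4) satisfy Assumption 1, and there are $c,l_0>0$ with the following property. For all $l\ge l_0$, $u\ge0$, $e^{-l}\le\delta\le1/16$ and every estimator $\hat h$, there is a distribution satisfying Assumption 2 under which, with probability at least $\delta$,*
$$
\mathcal E(\hat h)-\mathcal E(f_\rho)\ge c\Big(\mathcal R+\frac{\log(1/\delta)}l\Big).
$$
*Its marginal has a density with values in $[1/2,3/2]$. In particular, the minimax expected excess risk has order $\mathcal R$.*

These theorems identify when unlabeled data help. With $\beta_0=p/(s+p)$,
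$$
\mathcal R_2\le\mathcal R_1\quad\Longleftrightarrow\quad n\ge n_*:=l^{\frac{2\beta_0+q}{2\beta+q}} .
$$
Thus unlabeled data improve the minimax rate if and only if $\beta<\beta_0$. In that case, order $n_*$ inputs are necessary and sufficient for the full improvement.

The last result explains the form of the correction.

**Theorem 4.** *Let $\mathcal X=[0,1]$, $K\equiv1$, $\beta\in(0,1]$ and $M,c_\beta>0$. In each case below, Assumption 1 holds for all $s,p$, and for all large $n$ there is a distribution satisfying Assumption 2 with the stated property.*

1. *For $w(x,v)=2\cos2\pi(x-v)$, with probability at least $1/3$, every $\pi(L_{w,\mathbf x}f)$ with $f\in\mathcal H_K$ has excess risk at least $cn^{-\beta}$.*
2. *For $w(x,v)=v$, with probability at least $1/2$, every $\pi(\sum_{i\le n}\alpha_iw(\cdot,x_i))$ has excess risk at least $cn^{-2\beta}$.*

If $n=o(l^{2/(2\beta+q)})$, then $\mathcal R=o(n^{-\beta})$, so no tuning makes LFK minimax under the two assumptions. If $u=0$ and $2\beta+\max\{q,(1-\beta)p\}<1$, then $\mathcal R=o(n^{-2\beta})$, so no expansion in outer kernel functions centered at the sample is minimax.

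## 4. Error analysis

We first bound a penalized empirical error and then pass to the excess risk. The labeled inputs also enter $L_{w,\mathbf x}$, so each concentration argument is either conditional on $\mathbf x$ or applied to a deterministic class. Assumptions 1 and 2 are in force in Sections 4.1–4.4, and $t\ge1$.

### 4.1. Error decomposition

Write $\|h\|_{(j)}^2=j^{-1}\sum_{i\le j}h(x_i)^2$ for $j=l,n$, and put
$$
G(h)=\frac1l\sum_{i=1}^l(y_i-f_\rho(x_i))(h-f_\rho)(x_i),\qquad S(f,\nu)^2=\|\pi(h_{f,\nu})-f_\rho\|_{(l)}^2+\lambda\Omega(f,\nu).
$$
Let $S_{\mathbf z}=S(f_{\mathbf z},\nu_{\mathbf z})$. The hypothesis error is
$$
E_3=\min_\nu\big\{\|h_{f_\lambda,\nu}-L_wf_\lambda\|_\infty^2+\lambda\|\nu\|^2\big\}.
$$
Let $\nu_\lambda$ attain this minimum and put $h^\circ=P(h_{f_\lambda,\nu_\lambda})$. Both depend on the data only through $\mathbf x$.

**Proposition 1.** *We have $\frac12S_{\mathbf z}^2\le E_1+E_2+4E_3+4A+D(\lambda)$, where*
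$$
E_1=2G(h_{\mathbf z})-\tfrac12S_{\mathbf z}^2,\qquad E_2=-2G(h^\circ)-\|h^\circ-f_\rho\|_{(l)}^2,\qquad A=\|P(L_wf_\lambda)-f_\rho\|_{(l)}^2 .
$$

*Proof.* For every $h$, $\mathcal E_{\mathbf z}(h)-\mathcal E_{\mathbf z}(f_\rho)=\|h-f_\rho\|_{(l)}^2-2G(h)$. Truncation does not increase $\mathcal E_{\mathbf z}$, so comparing the minimizer in (2) with $(f_\lambda,\nu_\lambda)$ gives
$$
\tfrac12S_{\mathbf z}^2-E_1\le E_2+2\|h^\circ-f_\rho\|_{(l)}^2+\lambda\|f_\lambda\|_K^2+\lambda\|\nu_\lambda\|^2 .
$$
Since $P$ is 1-Lipschitz, $\|h^\circ-f_\rho\|_{(l)}^2\le2A+2\|h_{f_\lambda,\nu_\lambda}-L_wf_\lambda\|_\infty^2$. Finally, $\lambda\|f_\lambda\|_K^2\le D(\lambda)$. ∎

### 4.2. Estimates of sample error

We use two standard inequalities.

**Lemma 1.** *(a) Let $\zeta_1,\dots,\zeta_j$ be independent and centered, with $|\zeta_i|\le b$. Give $\mathbb R^j$ the norm $(j^{-1}\sum a_i^2)^{1/2}$, and let $\mathcal A$ be a subset of the centered ball of radius $r$ with $0\in\mathcal A$. Put*
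$$
J=\int_0^r\sqrt{\log\mathcal N(\mathcal A,\varepsilon)}\,d\varepsilon,\qquad Z=\sup_{a\in\mathcal A}\Big|\frac1j\sum_i\zeta_ia_i\Big| .
$$
*For an absolute constant $C$, we have $\mathbb EZ\le CbJ/\sqrt j$, and $Z\le Cb(J+r\sqrt t)/\sqrt j$ with confidence $1-2e^{-t}$.*

*(b) Let $\bar U$ be the mean of $l$ independent copies of $U\in[0,b]$. Each of the inequalities $\mathbb EU\le2\bar U+2bt/l$ and $\bar U\le2\mathbb EU+bt/l$ holds with confidence $1-e^{-t}$.*

Part (a) is Dudley's inequality [15, Section 8.1]. Part (b) follows from the exponential Markov inequality, since $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$.

The next lemma is the classical multiplicativity of entropy numbers (see [17]).

**Lemma 2.** *Let $T$ be a linear map between normed spaces and $B$ the unit ball of its domain. Suppose $\log\mathcal N(\mathcal A,\varepsilon)\le C_1\varepsilon^{-a}$ and $\log\mathcal N(TB,\varepsilon)\le C_2\varepsilon^{-b}$ for all $\varepsilon>0$. Then $\log\mathcal N(T\mathcal A,\varepsilon)\le(C_1+C_2)\varepsilon^{-ab/(a+b)}$.*

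*Proof.* Cover $\mathcal A$ by balls of radius $\varepsilon^{b/(a+b)}$. Cover the image of each ball by a rescaled cover of $TB$ of radius $\varepsilon^{a/(a+b)}$. ∎

Both $L_w$ and $L_{w,\mathbf x}$ map the unit ball of $C(\mathcal X)$ into $\tilde B_1$. Hence, for every $\mathbf x$,
$$
\log\mathcal N_\infty(L_wB_1,\varepsilon)\le c\varepsilon^{-q},\qquad\log\mathcal N_\infty(L_{w,\mathbf x}B_1,\varepsilon)\le c\varepsilon^{-q}.\tag{5}
$$

We also need the capacity of $w$ in its second variable. The following is a case of Tomczak-Jaegermann's duality theorem [13] (see also [14]). We include the short argument.

**Lemma 3.** *Let $\Phi=\{\int w(x,\cdot)\,d\xi(x):\|\xi\|\le1\}$. For every $\mathbf x$, $\log\mathcal N(\Phi,\|\cdot\|_{(n)},\varepsilon)\le c\varepsilon^{-p}$.*

*Proof.* If $\phi,\phi'\in\Phi$ come from $\xi,\xi'$, then
$$
\|\phi-\phi'\|_{(n)}^2=\int L_{w,\mathbf x}(\phi-\phi')\,d(\xi-\xi')\le2\|L_{w,\mathbf x}\phi-L_{w,\mathbf x}\phi'\|_\infty .
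$$
A subset of $\Phi$ of $\|\cdot\|_{(n)}$-diameter at most $2\varepsilon$ is mapped by $L_{w,\mathbf x}$ into a translate of $\tilde B_{2\varepsilon}$. This translate is covered by at most $\exp(c_p(8/\varepsilon)^p)$ uniform balls of radius $\varepsilon^2/4$. By the display, the subset splits into that many parts of diameter at most $\varepsilon$. Since $\Phi$ is bounded, iteration over dyadic scales bounds the logarithm of the covering number by $\sum_{j\ge0}c_p(8/(2^j\varepsilon))^p$. ∎

We can now prove the main lemma. It is an empirical counterpart of the link between metric entropy and Gaussian measures found by Kuelbs and Li [12].

**Lemma 4.** *Fix a real number $k\ge1$. With confidence $1-e^{-t}$, for every $f\in\mathcal H_K$ there is a measure $\nu$ such that*
$$
\|\nu\|+k^{1/p}\,\|L_{w,\mathbf x}f-L_wf-W\nu\|_\infty\le c\sqrt{\frac{k+t}n}\;\|f\|_K .
$$

*Proof.* Define a seminorm on $C(\mathcal X)$ by
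$$
\|g\|_*=\min_\nu\{\|\nu\|+k^{1/p}\|g-W\nu\|_\infty\}.
$$
Fix $f\in B_1$ and put $g=L_{w,\mathbf x}f-L_wf$. By the Hahn–Banach theorem, some linear functional $\xi$ satisfies $\xi(g)=\|g\|_*$ and $|\xi(\cdot)|\le\|\cdot\|_*$.

Because $\|\cdot\|_*\le k^{1/p}\|\cdot\|_\infty$, this functional is a measure with $\|\xi\|\le k^{1/p}$. Because $\|w(\cdot,v)\|_*\le1$ for all $v$, the function $\phi=\int w(x,\cdot)\,d\xi(x)$ belongs to the deterministic class
$$
\Phi_k=\{\phi\in k^{1/p}\Phi:\|\phi\|_\infty\le1\}.
$$
By Fubini's theorem,
$$
\|g\|_*\le Z:=\sup_{f\in B_1,\ \phi\in\Phi_k}\Big(\frac1n\sum_{i=1}^nf(x_i)\phi(x_i)-\int f\phi\,d\rho_{\mathcal X}\Big).
$$

We bound $Z$ by the bounded differences, symmetrization and contraction inequalities [16]. Changing one input changes $Z$ by at most $2\kappa/n$, so $Z\le\mathbb EZ+\kappa\sqrt{2t/n}$ with confidence $1-e^{-t}$.

Let $\mathrm{Rad}(\mathcal F)=\mathbb E\sup_{F\in\mathcal F}n^{-1}\sum_i\zeta_iF(x_i)$, with independent uniform signs $\zeta_i$. For $a=f/\kappa$ we have $a\phi=\frac14(a+\phi)^2-\frac14(a-\phi)^2$, and $x^2/4$ is 1-Lipschitz on $[-2,2]$. Therefore
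$$
\mathbb EZ\le4\kappa\big(\mathrm{Rad}(B_1/\kappa)+\mathrm{Rad}(\Phi_k)\big).
$$
The reproducing property gives $\mathrm{Rad}(B_1/\kappa)\le n^{-1/2}$. Since $p<2$, Lemmas 1(a) and 3 give
$$
\mathrm{Rad}(\Phi_k)\le\frac c{\sqrt n}\int_0^1\sqrt{k\varepsilon^{-p}}\,d\varepsilon\le c\sqrt{k/n}.
$$
The claim follows by homogeneity in $f$. ∎

Put $Q=\lambda^{-q/2}+m$.

**Proposition 2.** *With confidence $1-5e^{-t}$, $E_1+E_2\le c(Q+t)/l$.*

*Proof.* Condition on $\mathbf x$. The variables $y_i-f_\rho(x_i)$ are independent and centered, and each ranges over an interval of length $2M$. By Hoeffding's inequality, with confidence $1-e^{-t}$,
$$
-G(h^\circ)\le M\sqrt{2t/l}\;\|h^\circ-f_\rho\|_{(l)} .
$$
This implies $E_2\le2M^2t/l$.

For $r>0$ let $\mathcal F_r=\{\pi(h_{f,\nu})-f_\rho:S(f,\nu)\le r\}\cup\{0\}$. Its members have $\|\cdot\|_{(l)}$-norm at most $r$, and the pairs involved satisfy $\|f\|_K,\|\nu\|\le r/\sqrt\lambda$. By (5) and Assumption 1, for $0<\varepsilon\le1$,
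$$
\log\mathcal N_\infty(\mathcal F_r,\varepsilon r)\le\log2+c\lambda^{-q/2}\varepsilon^{-q}+c(\gamma/\sqrt\lambda)^p\varepsilon^{-p}\le cQ\varepsilon^{-p}.
$$
Lemma 1(a) then gives, with confidence $1-2e^{-t}$,
$$
\sup_{S(f,\nu)\le r}|G(\pi(h_{f,\nu}))|\le c_0r\sqrt{(Q+t)/l}.
$$

Set $r_0=16c_0\sqrt{(Q+t)/l}$ and $r_j=2^jr_0$. For each $j\ge0$, apply the last bound with $r_j$ and $t+j$ in place of $r$ and $t$. With confidence $1-4e^{-t}$, the supremum at radius $r_j$ is at most $r_j^2/16$ for all $j$.

The least $j$ with $S_{\mathbf z}\le r_j$ satisfies $r_j^2\le4S_{\mathbf z}^2+r_0^2$. Hence $2G(h_{\mathbf z})\le S_{\mathbf z}^2/2+r_0^2/8$, that is, $E_1\le r_0^2/8$. ∎

**Proposition 3.** *Let $k=(n\lambda)^{-p/(2-p)}+t$. With confidence $1-3e^{-t}$,*
$$
\mathcal E(h_{\mathbf z})-\mathcal E(f_\rho)\le c\Big(S_{\mathbf z}^2+\frac{Q+k}l\Big).
$$

*Proof.* Work on the event of Lemma 4 for this $k$. Since $k\ge t$ and $k^{2/p-1}\ge(n\lambda)^{-1}$,
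$$
\sqrt{(k+t)/n}\le\sqrt{2\lambda}\,k^{1/p}.
$$
So whenever $\lambda\Omega(f,\nu)\le r^2$, the function $h_{f,\nu}$ is within uniform distance $cr$ of the deterministic set
$$
L_wB_{r/\sqrt\lambda}+\tilde B_{r(ck^{1/p}+m^{1/p})}.
$$
Cover each summand at radius $r$, using (5) and Assumption 1, and truncate the sums of the centers. This gives a deterministic set $\mathcal C_r$ of functions bounded by $M$, with $\log|\mathcal C_r|\le c_1(Q+k)$. Every $\pi(h_{f,\nu})$ with $\lambda\Omega(f,\nu)\le r^2$ is within uniform distance $cr$ of $\mathcal C_r$.

Now put $r_j=2^j/\sqrt l$. By Lemma 1(b) and a union bound, with confidence $1-2e^{-t}$, for all $j\ge0$ and $g\in\mathcal C_{r_j}$,
$$
\|g-f_\rho\|_2^2\le2\|g-f_\rho\|_{(l)}^2+\frac{8M^2\big(c_1(Q+k)+t+j\big)}l .
$$
Take the least $j$ with $S_{\mathbf z}\le r_j$, and $g\in\mathcal C_{r_j}$ with $\|g-h_{\mathbf z}\|_\infty\le cr_j$. Then $\|g-f_\rho\|_{(l)}\le cr_j$ and $j/l\le r_j^2$. Therefore $\|h_{\mathbf z}-f_\rho\|_2^2\le c(r_j^2+(Q+k)/l)$. The bound $r_j^2\le4S_{\mathbf z}^2+1/l$ finishes the proof. ∎

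### 4.3. Estimate of hypothesis error

**Proposition 4.** *With confidence $1-e^{-t}$,*
$$
E_3\le c\,\frac{\lambda^{\beta-1}(m+t)}{n\,m^{2/p}} .
$$

*Proof.* Put $g=L_{w,\mathbf x}f_\lambda-L_wf_\lambda$ and recall that $\|f_\lambda\|_K^2\le c_\beta\lambda^{\beta-1}$. Lemma 4 with $k=m$ gives a measure $\nu$ with
$$
\|\nu\|+m^{1/p}\|g-W\nu\|_\infty\le\Delta:=c\sqrt{\lambda^{\beta-1}(m+t)/n}.
$$
Let $\nu'=-\nu/(\gamma+\sqrt\lambda)$. Since $\gamma+\sqrt\lambda=\sqrt\lambda\,m^{1/p}$, we have $\sqrt\lambda\,\|\nu'\|\le\Delta m^{-1/p}$ and
$$
\|h_{f_\lambda,\nu'}-L_wf_\lambda\|_\infty=\|g-W\nu+m^{-1/p}W\nu\|_\infty\le(1+\omega)\Delta m^{-1/p}.
$$
Insert $\nu'$ in the definition of $E_3$. ∎

For fixed $t$, the correction thus multiplies the bound $\lambda^{\beta-1}/n$ of [3, Proposition 4] by $m^{1-2/p}$. Its cost is the term $m/l$ in the sample error.

### 4.4. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* By Propositions 1–4, for each $t\ge1$, with confidence $1-9e^{-t}$,
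$$
\mathcal E(h_{\mathbf z})-\mathcal E(f_\rho)\le c(A+\Psi(t)).\tag{6}
$$
The quantity $A$ is a mean of $l$ independent, identically distributed nonnegative variables, and $\mathbb EA\le D(\lambda)\le c_\beta\lambda^\beta$. These variables are bounded by $4M^2$ if $P=\pi$, and by $(M+\omega\kappa\|f_\lambda\|_K)^2\le c\lambda^{\beta-1}$ if $P=\mathrm{id}$. Lemma 1(b) gives parts 1 and 2.

Since $\Psi(t)\le t\Psi(1)$, integrating the tail in (6) gives
$$
\mathbb E\big(\mathcal E(h_{\mathbf z})-\mathcal E(f_\rho)-cA\big)_+\le c_1\Psi(1).
$$
Together with the bound on $\mathbb EA$, this proves part 3. ∎

*Proof of Theorem 2.* Rearranging the definitions shows that, for $\lambda>0$,
$$
\lambda^\beta\ge\mathcal R_1\iff\lambda^{-q/2}\le l\lambda^\beta,\qquad\lambda^\beta\ge\mathcal R_2\iff(n\lambda)^{-\frac p{2-p}}\le l\lambda^\beta,\tag{7}
$$
and likewise with equalities. Our parameters give $m=l\mathcal R=l\lambda^\beta$. By (7), the last term of $\Psi(t)$ is at most $3\mathcal R+t/l$. Also $(n\lambda)^{-1}\le m^{2/p-1}$, so the middle term is at most $\lambda^\beta(m+t)/m=\mathcal R+t/l$. Hence $\Psi(t)\le5\mathcal R+2t/l$. Both bounds follow from Theorem 1 and $\mathcal R\ge1/l$.

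For the last assertion we may assume that $l$ is large, since the excess risk is at most $4M^2$. Run (2) with $P=\pi$ on $\lceil l/2\rceil$ labeled points and the unlabeled points. Do so for all parameters with $\lambda=2^{-i}$, $m=2^j$ and $0\le i,j\le l$. Select the output with least empirical risk on the remaining labeled points.

One grid point is within a factor $2$, in both $\lambda$ and $m$, of the choice above. Changing $\lambda,m,l,n$ by factors of at most $2$ changes $\Psi$ by a bounded factor, so this candidate satisfies (3).

The excess loss of each candidate is bounded by $4M^2$ in absolute value, and its second moment is at most $16M^2$ times its mean. Apply Bernstein's inequality and a union bound over the grid. With confidence $1-\delta$, the selected excess risk is at most three times the smallest one plus $c\log(2(l+1)^2/\delta)/l$. Since $(\log l)/l\le c\mathcal R_1$, replacing $\delta$ by $\delta/2$ gives (3). ∎

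### 4.5. Proofs of Theorems 3 and 4

Here $L^r$ refers to Lebesgue measure on $[0,1]$, and functions are extended periodically where needed. We use three known facts, with $2\le r<\infty$.

* (F1) For $\eta>1/r$, the periodic Sobolev space $H^\eta_r$ embeds in the continuous functions, and its unit ball satisfies $\log\mathcal N_\infty(\cdot,\varepsilon)=O(\varepsilon^{-1/\eta})$ [17, Chapter 3].
* (F2) If a subset of $L^r$ has covering numbers $O(\varepsilon^{-1/\alpha})$ as $\varepsilon\to0$, its closed absolutely convex hull satisfies $\log\mathcal N(\cdot,\varepsilon)=O(\varepsilon^{-1/(\alpha+1/2)})$ [18, 19].
* (F3) The Rudin–Shapiro signs satisfy $\sup_x|\sum_{k=1}^d\sigma_ke^{2\pi ikx}|=O(\sqrt d)$ [20].

**Lemma 5.** *The kernels (4) are continuous and satisfy Assumption 1.*

*Proof.* The series for $K$ converges absolutely, and $\mathcal H_K=H^{1/s}_2$ with an equivalent norm. So (F1) gives the bound for $B_1$.

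Choose $\alpha\in(0,1)$ and $r\ge2$ such that $\eta:=1/p-1/2-\alpha>1/r$, taking $r=2$ if $p<1$. Let
$$
g(x)=2\sum_{k\ge1}\sigma_kk^{-1/2-\alpha}\cos2\pi kx,
$$
and let $g_j$ be the part of the sum with $2^j\le k<2^{j+1}$. Then $\|g_j\|_{L^r}=O(2^{-j\alpha})$. For $p<1$ this is Parseval's identity, and for $p\ge1$ it follows from (F3) and summation by parts. Bernstein's inequality for trigonometric polynomials gives
$$
\|g(\cdot-v)-g(\cdot-v')\|_{L^r}\le C\sum_{j\ge0}2^{-j\alpha}\min\{1,2^j|v-v'|\}\le C'|v-v'|^\alpha .
$$
Thus (F2) applies to the translates of $g$.

The Fourier multiplier $|k|^{-\eta}$, set to zero at $k=0$, maps $L^r$ boundedly into $H^\eta_r$ and sends $g(\cdot-v)$ to $w(\cdot,v)$. Hence $w$ is continuous, and $\tilde B_1$ lies in the image of the closed absolutely convex hull of the translates. Since $\alpha+1/2+\eta=1/p$, (F1) and Lemma 2 give the bound for $\tilde B_1$. ∎

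Below, $e_k(x)=\sqrt2\cos2\pi kx$, and $a>0$ is a sufficiently small constant. Labels take the values $\pm M$, so $\rho$ is determined by $\rho_{\mathcal X}$ and $f_\rho$.

We verify Assumption 2 as follows. Suppose that $f_\rho=L_wg$ and that, for some $\lambda_*>0$,
$$
\|f_\rho\|_2^2\le c_\beta\lambda_*^\beta,\qquad\|g\|_K^2\le c_\beta\lambda_*^{\beta-1}.\tag{8}
$$
Testing $0$ and $g$ in the definition of $D$ gives $D(\lambda)\le c_\beta\lambda_*^\beta\min\{1,\lambda/\lambda_*\}\le c_\beta\lambda^\beta$ for all $\lambda>0$.

*Proof of Theorem 3.*

*Step 1: a packing.* Put $d=\lceil l\mathcal R\rceil\le2l\mathcal R$ and $\lambda_*=\mathcal R^{1/\beta}$. Since $\mathcal R_1\le\mathcal R\le l^{-\theta}$, we have $d\to\infty$ and $d\log d/l\to0$ as $l\to\infty$, uniformly in $u$. For $\tau\in\{\pm1\}^d$ define
$$
\psi_\tau=\frac1{\sqrt d}\sum_{k=1}^d\tau_ke_k,\qquad\phi_\tau=\frac1{\sqrt d}\sum_{k=1}^d\tau_k\sigma_k(k/d)^{1/p}e_k .
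$$
Then
$$
W(\phi_\tau\,dx)=d^{-1/p}\psi_\tau,\qquad W(dx)=0,\qquad\|\phi_\tau\|_{L^2}\le1,\qquad\|\phi_\tau\|_K\le d^{1/s}.
$$

For uniformly random $\tau$ and fixed $x$, each of $|\psi_\tau(x)|$ and $|\phi_\tau(x)|$ exceeds $4\sqrt{\log d}$ with probability at most $2d^{-4}$, by Hoeffding's inequality. Both functions are $9d^{3/2}$-Lipschitz. A union bound over a grid of $d^2$ points shows that, for large $d$, at least half of all $\tau$ satisfy
$$
\|\psi_\tau\|_\infty,\ \|\phi_\tau\|_\infty\le5\sqrt{\log d}.
$$
A Hamming ball of radius $d/4$ contains at most $2^de^{-d/8}$ points. Greedy selection therefore gives a set $\mathcal T$ of such $\tau$ with $|\mathcal T|\ge e^{d/8}/2$ and $\|\psi_\tau-\psi_{\tau'}\|_{L^2}\ge1$ for distinct members.

*Step 2: the distributions.* For $\tau\in\mathcal T$ take the regression function $f_\tau=a\sqrt{d/l}\,\psi_\tau$, which is bounded by $M$ for large $l$.

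If $\mathcal R=\mathcal R_1$, let the marginal be uniform. Then $f_\tau=L_wg$ with $g=a\sqrt{d/l}\,d^{1/p}\phi_\tau$. By (7), $l\mathcal R=\lambda_*^{-q/2}$, so
$$
\|g\|_K^2\le a^2(d/l)\,d^{2/q}\le ca^2\lambda_*^{\beta-1}.
$$

Otherwise $\mathcal R=\mathcal R_2$, and we let the marginal have density $1+\frac18\sqrt{d/n}\,\phi_\tau$. For large $l$ its values lie in $[1/2,3/2]$. Now $L_w1=\frac18\sqrt{d/n}\,d^{-1/p}\psi_\tau$, so $f_\tau=L_wg$ for the constant function $g=8a\sqrt{n/l}\,d^{1/p}$. By (7), $l\mathcal R=(n\lambda_*)^{-p/(2-p)}$, so
$$
\|g\|_K^2=64a^2(d/l)\,n\,d^{2/p-1}\le ca^2\lambda_*^{\beta-1}.
$$

In both cases $\|f_\tau\|_2^2\le\frac32a^2d/l\le3a^2\lambda_*^\beta$. Thus (8) holds for small $a$.

*Step 3: testing.* Compare the law of the whole sample under $\tau$ with the law having uniform inputs and independent symmetric labels. Use the chain rule, and bound each Kullback–Leibler divergence by the corresponding $\chi^2$ divergence. For small $a$, the total is at most
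$$
n\cdot\frac d{64n}+l\cdot\frac{3a^2d}{2M^2l}\le\frac d{32}.
$$
By Fano's inequality [21, Chapter 2], every test on $\mathcal T$ errs, for some $\tau$, with probability at least
$$
1-\frac{d/32+\log2}{d/8-\log2}\ge\frac12
$$
when $d$ is large. Apply this to the test that chooses the $f_\tau$ nearest to $\hat h$ in $L^2$. When it errs, $\|\hat h-f_\tau\|_{L^2}^2\ge a^2d/(4l)$. The density is at least $1/2$, so the excess risk is at least $a^2\mathcal R/8$.

*Step 4: the confidence term.* Take the uniform marginal and $f_\pm=\pm a\sqrt{\log(1/\delta)/l}\;e_1$. Since $\delta\ge e^{-l}$, for small $a$ we have $|f_\pm|\le M/2$, and (8) holds with $g=\sigma_1f_\pm$ and $\lambda_*=1$. The divergence between the two sample laws is at most
$$
l\int\frac{(f_+-f_-)^2}{M^2-f_-^2}\,dx\le\frac{16a^2}{3M^2}\log\frac1\delta\le\frac12\log\frac1\delta .
$$
By the Bretagnolle–Huber inequality [21, Chapter 2], every test errs under one of the two laws with probability at least $\frac14e^{-\mathrm{KL}}\ge\sqrt\delta/4\ge\delta$. When the nearest-point test errs, the excess risk is at least $a^2\log(1/\delta)/l$.

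Use Step 3 or Step 4 according to which of $\mathcal R$ and $\log(1/\delta)/l$ is larger. Taking $\delta=1/16$ gives the lower bound in expectation. ∎

*Proof of Theorem 4.* In both cases $B_1$ and $\tilde B_1$ are bounded subsets of finite-dimensional spaces, so Assumption 1 holds for all $s,p$.

For part 1, take the density $1+e_1/(2\sqrt n)$ and $f_\rho=an^{-\beta/2}e_1$. Then $f_\rho=L_w(2an^{(1-\beta)/2})$, and (8) holds with $\lambda_*=1/n$. Write
$$
L_{w,\mathbf x}1(x)=U\sqrt2\cos2\pi x+V\sqrt2\sin2\pi x,
$$
where $U,V$ are the sample means of $\sqrt2\cos2\pi x_i$ and $\sqrt2\sin2\pi x_i$. By the central limit theorem for bounded triangular arrays, $\sqrt n(U,V)$ converges in law to $N((1/2,0),I)$. The limiting probability of $|V|>|U|$ is $2b(1-b)>0.4$, where $b=\Pr(N(0,1)\le8^{-1/2})$.

On this event, choose $x_0$ so that $(\cos2\pi x_0,\sin2\pi x_0)$ is proportional to $(U,V)$. Since $\mathcal H_K$ consists of constants, every $\pi(L_{w,\mathbf x}f)$ is even about $x_0$. The odd part of $f_\rho$ about $x_0$ has squared $L^2$ norm
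$$
a^2n^{-\beta}\sin^22\pi x_0\ge a^2n^{-\beta}/2 .
$$
The density is at least $1/2$ for $n\ge2$, so the excess risk is at least $a^2n^{-\beta}/4$.

For part 2, put mass $1/(2n)$ at $1$ and the remaining mass at $0$, and take $f_\rho\equiv an^{-\beta}$. Then $f_\rho=L_w(2an^{1-\beta})$, and (8) holds with $\lambda_*=n^{-2}$. With probability $(1-1/(2n))^n\ge1/2$, all inputs equal $0$. Every $w(\cdot,x_i)$ then vanishes, and the excess risk equals $a^2n^{-2\beta}$. ∎

## 5. Comparison of rates

The table lists the exponents of $1/l$ for $s=p=1/2$, where $q=1/4$ and $\beta_0=1/2$. All entries are computed from the theorems; no simulations are involved. The exponents for LFK are exact in the worst case, by Theorems 1, 3 and 4.

| $\beta$ | Bound of [3], any $u$ | LFK, $u=0$ | Minimax, $u=0$ | Minimax, $n\ge n_*$ | $\max\{l,n_*\}$ |
|---|---|---|---|---|---|
| $1/8$ | $1/10$ | $1/8$ | $4/11$ | $1/2$ | $l^{5/2}$ |
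| $1/4$ | $1/5$ | $1/4$ | $4/7$ | $2/3$ | $l^{5/3}$ |
| $1/2$ | $2/5$ | $1/2$ | $4/5$ | $4/5$ | $l$ |
| $1$ | $2/3$ | $8/9$ | $8/9$ | $8/9$ | $l$ |

For $\beta=1/4$, the corrected estimator reaches the rate $l^{-2/3}$ with order $l^{5/3}$ inputs, while LFK needs order $l^{8/3}$ in the worst case. For $\beta=1/2$, it reaches $l^{-4/5}$ with no unlabeled data, while LFK needs order $l^{8/5}$ inputs.

## 6. Conclusion

For capacity exponents $s,p\in(0,2)$, the minimax excess risk under the assumptions of [3] has order $\mathcal R+\log(1/\delta)/l$ for every number of unlabeled points. The corrected Fredholm estimator attains it, and its convex version attains $\mathcal R$ in expectation. Optimality refers to the worst case over kernels with the given exponents, and is realized by the pair (4); other pairs may allow faster rates. We have not treated $p\ge2$ or proved lower bounds for $s\ge2$. The efficient computation of the free centers in high dimension also remains open.
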